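\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\JS}{\mathfrak{d}_{\mathrm{JS}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Sharp Rates for the Generative Modeling of Ergodic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast a generative adversarial network (GAN) can learn the invariant measure of a deterministic flow from one trajectory of length $T$. Convergence in Jensen--Shannon divergence is known for ergodic flows, and the rate $n^{-1/2}$ is known for $n$ states of a Young tower system. We add to the usual loss a critic that tests Liouville's equation for a vector field fitted to the data. This preserves convergence under ergodicity alone. For $C^s$ vector fields with a positive $C^\beta$ invariant density, it gives the best possible error guarantee on every trajectory, up to a factor of four. We prove that this optimal error decays polynomially if and only if the trajectory becomes dense at a polynomial speed. Mixing is not needed. For $C^\infty$ systems, any polynomial rate in the mean ergodic theorem leads to an error below every power of $1/T$. We also determine exact exponents. In dimension $d$ and for $s=\beta+1$, the optimal error is $T^{-2\beta/(d-1)+o(1)}$ for smooth flows without equilibria that mix rapidly of all orders. For quasi-periodic flows with badly approximable frequencies and $3\le d\le\beta^2+\beta+1$, small divisors reduce this exponent by exactly the factor $(\beta+1)/(\beta+d)$.
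\end{abstract}
\begin{keyword}
Generative adversarial networks \sep Ergodicity \sep Liouville equation \sep Optimal rates \sep Small divisors
\end{keyword}
\end{frontmatter}

\section{Introduction}

The long-time statistics of a chaotic flow are encoded in its invariant measure. Sampling this measure by numerical integration is expensive, most notably for turbulence. Generative adversarial networks (GAN) \cite{goodfellow} offer a cheap sampler, but they have to be trained on a single deterministic trajectory. The cost of the method therefore depends on how long this trajectory must be.

For independent data the theory is well developed. Asatryan et al.\ \cite{asatryan} analysed GAN with H\"older generators and discriminators. Puchkin et al.\ \cite{puchkin} showed that for $C^\beta$ densities in dimension $d$, GAN reach the minimax Jensen--Shannon rate $n^{-2\beta/(2\beta+d)}$ up to logarithms.

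For dynamical data, some prior knowledge is necessary, because no density estimator is consistent for all ergodic processes \cite{adams}. Drygala, Winhart, di Mare and Gottschalk \cite[Theorem 1]{drygala} showed that a GAN with H\"older hypothesis spaces learns the invariant measure of an ergodic flow as $T\to\infty$. Their theorem gives no rate. K\"uhl and Gottschalk \cite{kuehl} recently obtained the rate $n^{-1/2}$, up to logarithms, for discrete-time systems with an exponential concentration inequality, such as Young towers. Kernel estimators have been studied under mixing conditions \cite{hang}. These analyses all rest on the convergence of time averages, whose fluctuations limit the accuracy. For smooth quasi-periodic motion, Das and Yorke \cite{das} overcame this limit with weighted averages.

In this paper we use that a trajectory also reveals the velocity of the flow at every point it visits. We let a second adversary check the generated measure against this information. The convergence theorem of \cite{drygala} remains true for the new game. If the flow comes from a differentiable vector field, we obtain in addition a deterministic error bound for every initial state and every finite $T$. It depends on the trajectory only through the size of the holes it leaves. The error guarantee of the game is optimal among all learning methods, and we compute its exponent for rapidly mixing and for quasi-periodic flows. Both exponents grow without bound with the smoothness, whereas the exponents of \cite{kuehl,puchkin} stay below one. For these rates we need exact observation of the full state, while \cite{kuehl} also admits measurements of the state.

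\paragraph{Outline}
Section~\ref{sec:method} introduces the model and the game and proves the general learning theorem. Section~\ref{sec:rates} derives the exact rates and compares them with earlier results. Section~\ref{sec:conclusion} concludes. Two classical tools are proved in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Ergodicity and fill distance}

Let the state space $\Omega$ be the cube $[0,1]^d$ or a closed connected Riemannian manifold of dimension $d$, where $d\ge2$. Let $\lambda$ be its normalized volume. On the cube, all vector fields are taken tangent to the faces. For $k<\gamma\le k+1$ we write $C^\gamma$ for the H\"older space $C^{k,\gamma-k}$, with norms taken in a fixed finite atlas. The norm $\|\cdot\|_{\rm Lip}$ includes the supremum norm. Constants hidden in $\lesssim$ and $\asymp$ may depend on the model and on the true system, but not on $T$.

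Fix $s>1$, $\beta>1$ and $K>1$. Let $\mathcal F$ be the set of probability densities $f$ with $\|f\|_{C^\beta}\le K$ and $f\ge1/K$. Throughout, $\varphi_t$ is a flow that preserves $\mu=f\lambda$ for some $f\in\mathcal F$. We observe $x(t)=\varphi_t(x_0)$ for $0\le t\le T$, where $T\ge1$.

By Liouville's theorem, the flow of a vector field $v$ preserves $f\lambda$ if and only if $\dv(fv)=0$. Our model of differentiable systems is therefore
\begin{equation}
\M=\{(v,f):\ \|v\|_{C^s}\le K,\ f\in\mathcal F,\ \dv(fv)=0\}.
\end{equation}
A pair is \emph{interior} if the three inequalities involving $K$ are strict. The learner knows neither $v$ nor $f$.

The \emph{fill distance} of the trajectory is
\begin{equation}
h_T=\sup_{y\in\Omega}\ \inf_{0\le t\le T}\dist(y,x(t)).
\end{equation}
It is nonincreasing, and it tends to zero exactly when the trajectory is dense. If the flow is ergodic, Birkhoff's theorem shows that for $\mu$-almost every $x_0$ the time averages of all continuous functions converge to their $\mu$-means. Since $f>0$, this implies $h_T\to0$.

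\subsection{Mathematical foundations of generative learning with a Liouville critic}

As in \cite{drygala}, the Jensen--Shannon divergence $\JS(\mu\|\nu)$ is the sum of the Kullback--Leibler divergences of $\mu$ and of $\nu$ from $(\mu+\nu)/2$. Its square root is a metric \cite{endres}, and it agrees with the squared Hellinger distance up to universal factors \cite{topsoe}. In particular,
\begin{equation}\label{eq:L2}
\JS(\mu\|f'\lambda)\asymp\|f'/f-1\|_{L^2(\mu)}^2\qquad\text{for }f'\in\mathcal F.
\end{equation}

Let $\mathcal H$ be a set of Borel generators $\phi:\Omega\to\Omega$ whose image measures $\phi_*\lambda$ have densities $f_\phi\in\mathcal F$. We assume realizability, that is, $f_{\phi_0}=f$ for some $\phi_0\in\mathcal H$. The $C^{k,\alpha}$ generator classes of \cite{asatryan,drygala} with $k\ge2$ are examples, with $\beta=k-1+\alpha$. The discriminators are $\mathcal H_D=\{f_\phi/(f_\phi+f_{\phi'}):\phi,\phi'\in\mathcal H\}$. With independent $z_j\sim\lambda$, the empirical loss of \cite{drygala} is
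\begin{equation}
\hat{\mathcal L}_T(\phi,D)=\frac1T\int_0^T\log D(x(t))\dd t+\frac1{[T]}\sum_{j=1}^{[T]}\log\bigl(1-D(\phi(z_j))\bigr).
\end{equation}
Let $\mathcal L$ be the same expression with the two averages replaced by expectations under $\mu$ and $\lambda$. Then $\sup_D\mathcal L(\phi,D)=\JS(\mu\|\phi_*\lambda)-\log4$, see \cite{goodfellow}.

We now ask the generating player to propose a vector field as well, taken from
\[
\mathcal V_T=\{v':\ \|v'\|_{C^s}\le K,\ \dot x(t)=v'(x(t))\text{ for }0\le t\le T\}.
\]
A critic $\psi$ tests whether this field preserves the generated measure. The game is
\begin{equation}\label{eq:game}
\inf_{\phi\in\mathcal H,\ v'\in\mathcal V_T}\ \sup_{D\in\mathcal H_D,\ \psi\in C^\infty}\Bigl\{\hat{\mathcal L}_T(\phi,D)+\mathbb E_{z\sim\lambda}\bigl[(v'\cdot\nabla\psi)(\phi(z))\bigr]\Bigr\}.
\end{equation}
The added term is a first-order analogue of a Stein discrepancy \cite{gorham}. It equals $-\int\psi\dv(f_\phi v')\dd\lambda$, so its supremum is $0$ if $(v',f_\phi)\in\M$ and $+\infty$ otherwise.

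Let $\hat\phi_T$ be the generator of any pair that comes within $1/T$ of the infimum. If the infimum is $+\infty$, which includes the case $\mathcal V_T=\emptyset$, we omit $v'$ and $\psi$ and play the original game to the same accuracy.

To measure optimality, let $\M_T=\{(v',f')\in\M:v'\in\mathcal V_T\}$ be the set of systems that could have produced the data, and put
\begin{equation}
\R_T=\inf_\nu\ \sup_{(v',f')\in\M_T}\JS(f'\lambda\|\nu).
\end{equation}
The infimum runs over all probability measures. Thus $\R_T$ is the smallest error that any method can guarantee after seeing this trajectory. It is a local radius of information in the sense of \cite{traub}.

\subsection{Learning theory for flows without mixing}

We use the following sampling inequality \cite{narcowich}, proved in \ref{app:sampling}. If $\gamma>1$ and every point of $\Omega$ is within distance $h$ of a set $Z$, then
\begin{equation}\label{eq:sampling}
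\|F\|_\infty+h\|\nabla F\|_\infty\le C_{\Omega,\gamma}\Bigl(\sup_Z|F|+h^\gamma\|F\|_{C^\gamma}\Bigr).
\end{equation}
We apply it twice, first to the vector field and then to the density.

\begin{theorem}\label{thm:main}
In the setting above, the following statements hold.
\begin{enumerate}
\item[(a)] Let the flow be generated by $v$, with $(v,f)\in\M$. For every $x_0$, every $T\ge1$, every $L>0$ and all latent samples,
\begin{equation}\label{eq:main}
\JS(\mu\|\hat\phi_{T*}\lambda)\ \le\ 4\R_T\ \le\ C\bigl(L\,h_T^{s-1}+h_L^\beta\bigr)^2 .
\end{equation}
The constant $C$ depends only on $\Omega,s,\beta,K$ and grows at most polynomially in $K$.
\item[(b)] If moreover $(v,f)$ is interior, then $\R_T\gtrsim h_T^{2\max(s,\beta)+d}$.
\item[(c)] If the flow is only measurable and ergodic, and $\mathcal H$ is equicontinuous, then for $\mu$-almost every $x_0$ we have $\JS(\mu\|\hat\phi_{T*}\lambda)\to0$ almost surely.
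\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\Delta_T=\sup_{(v',f')\in\M_T}\JS(\mu\|f'\lambda)$. Since $(v,f)\in\M_T$, the triangle inequality for $\sqrt{\JS}$ and the choice $\nu=\mu$ give
\begin{equation}\label{eq:diam}
\Delta_T/4\le\R_T\le\Delta_T.
\end{equation}
The pair $(\phi_0,v)$ has finite value in \eqref{eq:game}. Hence the learned pair belongs to $\M_T$, and its error is at most $\Delta_T\le4\R_T$.

To bound $\Delta_T$, take $(v',f')\in\M_T$ and set $u=f'/f$ and $w=v-v'$. The field $w$ vanishes on the observed trajectory. By \eqref{eq:sampling}, $\|w\|_\infty\lesssim h_T^s$ and $\|\nabla w\|_\infty\lesssim h_T^{s-1}$. The two Liouville equations give
\[
f\,v\cdot\nabla u=\dv(f'v)=\dv(f'w).
\]
Reading this identity pointwise and weakly, we obtain, for all smooth $\psi$,
\begin{equation}\label{eq:defect}
\|v\cdot\nabla u\|_\infty\lesssim h_T^{s-1},\qquad
\Bigl|\int u\;v\cdot\nabla\psi\dd\mu\Bigr|\lesssim h_T^s\,\|\nabla\psi\|_{L^2(\mu)}.
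\end{equation}
The first bound holds on all of $\Omega$. Integrating it along the true trajectory gives $|u(x(t))-u(x_0)|\lesssim Lh_T^{s-1}$ for $0\le t\le L$, also when $L>T$. Since $\|u\|_{C^\beta}\lesssim1$, inequality \eqref{eq:sampling} with $Z=x([0,L])$ yields
\[
\|u-u(x_0)\|_\infty\lesssim Lh_T^{s-1}+h_L^\beta .
\]
As $\int u\dd\mu=1$, we have $\|u-1\|_\infty\le2\|u-u(x_0)\|_\infty$. Now \eqref{eq:L2} proves \eqref{eq:main}. The number $K$ entered only through norms of products and quotients of $f$, $f'$ and $w$, and these are bounded by polynomials in $K$.

(b) Let $\gamma=\max(s,\beta)$. The trajectory misses a coordinate ball of radius $\rho\asymp h_T$ in the interior of $\Omega$. In this ball take two disjointly supported copies $b_1,b_2$ of a fixed nonnegative bump, rescaled to width $\asymp\rho$. Set $g=\eta\rho^\gamma(b_1-cb_2)$, with $c\asymp1$ chosen so that $\int g\dd\mu=0$. Then $\|g\|_{C^\gamma}\lesssim\eta$. For a small fixed $\eta>0$, the time-changed system $(v/(1+g),f(1+g))$ therefore lies in $\M_T$. By \eqref{eq:L2}, its invariant measure has divergence $\asymp\rho^{2\gamma+d}$ from $\mu$. The claim follows from \eqref{eq:diam}.

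(c) Fix $x_0$ for which the time averages of continuous functions converge to their $\mu$-means. The sets $\mathcal V_T$ decrease in $T$ and are compact in the uniform norm.

If none of them is empty, they have a common element $v$. For smooth $\psi$ we then get
\[
\int v\cdot\nabla\psi\dd\mu=\lim_{T\to\infty}\frac{\psi(x(T))-\psi(x_0)}T=0 .
\]
Thus $(v,f)\in\M$, and the data form a dense trajectory of $v$. Letting first $T\to\infty$ and then $L\to\infty$ in \eqref{eq:main} proves the claim.

Otherwise the original game is played for all large $T$, and we argue as in \cite{drygala}. Comparison with $\phi_0$ gives
\begin{equation}\label{eq:old}
\JS(\mu\|\hat\phi_{T*}\lambda)\le2\sup_{\phi,D}|\hat{\mathcal L}_T(\phi,D)-\mathcal L(\phi,D)|+1/T.
\end{equation}
Almost surely, both empirical measures in $\hat{\mathcal L}_T$ converge weakly. The functions $\log D$ and $\log(1-D\circ\phi)$ form a bounded equicontinuous family, on which weak convergence is uniform. Hence the right-hand side tends to zero.
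\end{proof}

For $L\le T$, the fill distances in \eqref{eq:main} can be read off from the data. The bound comes from the critic and holds for every pair of finite value. The cross-entropy term keeps \eqref{eq:old} valid in case (a), so estimates of the sampling error, as used in \cite{drygala,kuehl}, remain available too.

The factor four is the usual near-optimality of interpolatory algorithms \cite{traub}. Integrating a cohomological equation along a dense orbit goes back to Liv\v sic \cite{livsic}; see \cite{gouezel} for a quantitative version for Anosov flows.

\begin{corollary}\label{cor:poly}
Let $(v,f)\in\M$. If $h_T=O(T^{-\kappa})$ for some $\kappa>0$, then
\begin{equation}\label{eq:poly}
\R_T=O\bigl(T^{-2\kappa^2\beta(s-1)/(1+\kappa\beta)}\bigr).
\end{equation}
For an interior pair, $\R_T\to0$ if and only if the trajectory is dense, and $\R_T$ decays polynomially if and only if $h_T$ does.
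\end{corollary}

\begin{proof}
Choose $L=T^{\kappa(s-1)/(1+\kappa\beta)}$ in \eqref{eq:main} to get \eqref{eq:poly}. For a dense trajectory, let $T\to\infty$ and then $L\to\infty$. Both converses follow from Theorem~\ref{thm:main}(b).
\end{proof}

Polynomial filling already follows from a weak quantitative form of ergodicity. Suppose that for some $a>0$ and all Lipschitz functions $\psi$,
\begin{equation}\label{eq:mean}
\Bigl\|\frac1T\int_0^T\psi\circ\varphi_t\dd t-\int\psi\dd\mu\Bigr\|_{L^2(\mu)}^2\lesssim T^{-a}\|\psi\|_{\rm Lip}^2 .
\end{equation}
This holds under any polynomial decay of correlations, and also for Diophantine linear flows, which do not mix.

\begin{corollary}\label{cor:super}
There is a single data-driven choice of $(s,\beta,K)$ and $\mathcal H$ with the following property. For every $C^\infty$ vector field with a positive $C^\infty$ invariant density that satisfies \eqref{eq:mean}, and for $\mu$-almost every $x_0$,
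\[
\JS(\mu\|\hat\phi_{T*}\lambda)=O(T^{-q})\qquad\text{for every }q>0.
\]
\end{corollary}

\begin{proof}
The function $b_{y,r}=(1-\dist(\cdot,y)/r)_+$ has Lipschitz norm $\lesssim1/r$ and mean $\asymp r^d$. By Chebyshev's inequality, the trajectory misses the ball $B(y,r)$ up to time $T$ with probability $\lesssim T^{-a}r^{-2d-2}$. A union bound over an $r$-net gives $\mu(h_T>2r)\lesssim T^{-a}r^{-3d-2}$. Fix $0<\kappa<a/(3d+2)$. The Borel--Cantelli lemma along $T=2^j$ and monotonicity give $h_T=O(T^{-\kappa})$ almost surely.

Take $K=2+\log T$ and $s=\beta=m_T$, where $m_T$ is the largest integer in $[2,T]$ for which $\M_T\ne\emptyset$. If there is none, output any generator. Let $\mathcal H$ contain a Borel generator for each density in $\mathcal F$. The game then has finite value, so the learned pair lies in $\M_T$.

Since the true pair is smooth, $m_T\to\infty$. Fix an integer $m\ge2$. For large $T$, the true and the learned pair both belong to the model with parameters $(m,m,C_mK)$, and they share the observed trajectory. By \eqref{eq:main}, \eqref{eq:diam} and the choice of $L$ in Corollary~\ref{cor:poly}, their divergence is at most
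\[
(\log T)^{O(1)}\,T^{-2\kappa^2m(m-1)/(1+\kappa m)}.
\]
The exponent tends to infinity with $m$.
\end{proof}

\section{Exact rates for mixing and quasi-periodic flows}\label{sec:rates}

We now compute the exponent of $\R_T$ for two opposite kinds of ergodic motion. By Theorem~\ref{thm:main}(a), the same game attains both rates, without being told which kind it observes.

The lower bounds use conjugation. For a diffeomorphism $\Psi$, the field $\Psi^*v=(D\Psi)^{-1}(v\circ\Psi)$ generates the flow $\Psi^{-1}\circ\varphi_t\circ\Psi$, which preserves $(\Psi^{-1})_*\mu$. If $\Psi$ fixes the observed trajectory pointwise, both systems produce the same data. Conjugation preserves ergodicity and mixing, so the lower bounds also apply to a learner who knows that these properties hold.

For $0<\rho\le1$ we write $F=O_\rho(\varepsilon)$ if, for each $j\ge0$, the derivatives of $F$ of order $j$ are bounded by $C_j\varepsilon\rho^{-j}$. This implies $\|F\|_{C^\gamma}\lesssim\varepsilon\rho^{-\gamma}$. The property is preserved under multiplication by $O_\rho(1)$ and under composition with maps $\mathrm{id}+O_\rho(\rho)$. If $F=O_\rho(1)$ and $|F|\le1/2$, then $1/(1+F)=O_\rho(1)$.

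\subsection{Rapidly mixing flows}

The flow \emph{mixes rapidly of all orders} if, for every $\ell\ge2$ and $q>0$, all Lipschitz functions $\psi_i$ and all distinct times $t_i$,
\begin{equation}\label{eq:mix}
\Bigl|\int\prod_{i=1}^\ell\psi_i\circ\varphi_{t_i}\dd\mu-\prod_{i=1}^\ell\int\psi_i\dd\mu\Bigr|\le C_{\ell,q}\Bigl(\min_{i\ne j}|t_i-t_j|\Bigr)^{-q}\prod_{i=1}^\ell\|\psi_i\|_{\rm Lip}.
\end{equation}
Geodesic flows of compact hyperbolic surfaces are examples, by \cite{beg} and mollification. We impose \eqref{eq:mix} on the true flow only. The fitted field need not be mixing or even ergodic.

\begin{theorem}\label{thm:mix}
Let $(v,f)\in\M$.
\begin{enumerate}
\item[(a)] If $v$ has no zeros and \eqref{eq:mix} holds, then $\R_T\le T^{-2(s-1)/(d-1)+o(1)}$ for $\mu$-almost every $x_0$.
\item[(b)] Let $s\ge\beta+1$, and let $(v,f)$ be any interior $C^\infty$ pair with $v\not\equiv0$. Then $\R_T\gtrsim T^{-2(s-1)/(d-1)}$ for every $x_0$. Moreover, for every learner and every $T$, there is a smooth conjugate of $(v,f)$ in $\M$ on which the expected Jensen--Shannon error is $\gtrsim T^{-2(s-1)/(d-1)}$ when the initial state is drawn from its invariant measure.
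\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $u=f'/f$ with $(v',f')\in\M_T$, and put $g=u-1$. By \eqref{eq:defect} and \eqref{eq:mix},
\[
\|g\|_{L^2(\mu)}^2=\int g\,(g-g\circ\varphi_t)\dd\mu+\int g\,(g\circ\varphi_t)\dd\mu\lesssim t\,h_T^{s-1}\|g\|_{L^2(\mu)}+t^{-q}.
\]
Hence, for each $q$ and all $t>0$,
\begin{equation}\label{eq:mixbound}
\R_T\lesssim t^2h_T^{2(s-1)}+t^{-q}.
\end{equation}

It remains to bound $h_T$. We use a higher-moment version of the hitting time argument of \cite{galatolo}. Since $v$ has no zeros, there are $t_0\in(0,1]$ and $C_0$ such that a trajectory of duration $t_0$ spends time at most $C_0r$ in any ball of radius $r$. With $b_{y,r}$ as in the proof of Corollary~\ref{cor:super}, the function
\[
\chi=\frac1{C_0r}\int_0^{t_0}b_{y,r}\circ\varphi_t\dd t
\]
has values in $[0,1]$, Lipschitz norm $\lesssim r^{-2}$ and mean $p\asymp r^{d-1}$.

Fix $0<\varepsilon<1/2$. Put $r=T^{-(1-2\varepsilon)/(d-1)}$ and $n=\lfloor(T-1)/T^\varepsilon\rfloor$, so that $np\asymp T^\varepsilon$ for large $T$. Let $X_j=\chi(x(jT^\varepsilon))$ for $1\le j\le n$, with $x_0\sim\mu$. Expand the $2m$-th moment of $\sum_j(X_j-p)$, and in each of the $n^{2m}$ terms collect the factors with equal index. By \eqref{eq:mix}, each term differs from its value for independent $X_j$ by $O(r^{-4m}T^{-\varepsilon q})$. For large $q$, these differences sum to $O(1)$. Rosenthal's inequality for independent variables now gives
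\[
\mathbb E\Bigl(\sum_{j=1}^n(X_j-p)\Bigr)^{2m}\lesssim(np)^m.
\]
If the trajectory misses $B(y,r)$, all $X_j$ vanish. By Markov's inequality this has probability $\lesssim(np)^{-m}\lesssim T^{-\varepsilon m}$, uniformly in $y$. There is an $r$-net with $O(r^{-d})=O(T^2)$ points. Taking $m\ge4/\varepsilon$ and using the Borel--Cantelli lemma over integer $T$, we find that almost surely $h_T=O(T^{-(1-2\varepsilon)/(d-1)})$.

Insert this into \eqref{eq:mixbound} with $t=T^\varepsilon$ and $q$ large. Letting $\varepsilon\to0$ along a sequence proves (a).

(b) Choose a smooth flow box in the interior of $\Omega$, with coordinates $(t,y)\in[0,\tau]\times[0,1]^{d-1}$ in which $v=\partial_t$. Let $f_0$ be the density of $\mu$ in these coordinates. A trajectory of duration $T$ meets at most $T/\tau+2$ of the segments $\{y=\mathrm{const}\}$. Divide the cross-section into cubes $y_j+(0,\rho)^{d-1}$ with $\rho\asymp T^{-1/(d-1)}$. We take the proportionality constant so small that every such trajectory misses at least half of the tubes $Z_j$ over these cubes.

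Fix a nonzero $b\in C_c^\infty((0,\tau)\times(0,1)^{d-1})$. For bits $\omega_j\in\{0,1\}$ define
\[
\xi=\eta\rho^s\sum_j\omega_j\,b\bigl(t,(y-y_j)/\rho\bigr),\qquad\Psi_\omega(t,y)=(t,\,y+\xi(t,y)e_1),
\]
and extend $\Psi_\omega$ by the identity. For small $\eta$, this is a diffeomorphism that maps each tube onto itself. Write $\partial_1$ for the derivative along $e_1$. The conjugated field and its invariant density are
\begin{align*}
v_\omega&=\partial_t-\frac{\partial_t\xi}{1+\partial_1\xi}\,e_1=v+O_\rho(\eta\rho^s),\\
f_\omega&=(f_0\circ\Psi_\omega)(1+\partial_1\xi)=f_0+f_0\,\partial_1\xi+O_\rho(\eta\rho^s).
\end{align*}
We have $\partial_1\xi=O_\rho(\eta\rho^{s-1})$ and $s-1\ge\beta$. So all these systems lie in $\M$ once $\eta$ is small, independently of $T$.

For $\rho$ below a fixed constant, the term $f_0\partial_1\xi$ dominates the remainder in $L^2(Z_j)$. Switching $\omega_j$ thus changes the density only on $Z_j$, and by squared Hellinger distance $\asymp\rho^{2(s-1)+d-1}$. Set $\omega_j=1$ exactly on the missed tubes. This gives an element of $\M_T$ with divergence $\gtrsim\rho^{2(s-1)}$ from $\mu$, and \eqref{eq:diam} proves the first claim.

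For the second claim we use Assouad's method \cite{tsybakov}. Draw the bits uniformly, draw $x_*\sim\mu$ independently, and start $v_\omega$ at $\Psi_\omega^{-1}(x_*)$. This point has the invariant law of $v_\omega$. The observation $\Psi_\omega^{-1}(\varphi_t(x_*))$, $0\le t\le T$, does not depend on the bits of the tubes missed by $\varphi_t(x_*)$. On each such tube, the learner's squared Hellinger error, averaged over $\omega_j$, is at least a quarter of the squared distance between the two alternatives. Summing over these tubes gives an average risk $\gtrsim\rho^{2(s-1)}$, so some $\omega$ has at least this risk.
\end{proof}

\subsection{Quasi-periodic flows}

A vector $\alpha\in\mathbb R^d$ is \emph{badly approximable} if
\begin{equation}\label{eq:dio}
|k\cdot\alpha|\ge c_\alpha|k|^{1-d}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\},
\end{equation}
with some $c_\alpha>0$. The linear flow $x\mapsto x+t\alpha$ then fills the torus $\mathbb T^d$ at the fastest possible speed, $h_T\asymp T^{-1/(d-1)}$. Here an error in the field can be amplified by a small divisor $k\cdot\alpha$. This allows a change of the density on a scale much larger than the holes of the trajectory to go unnoticed.

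\begin{theorem}\label{thm:qp}
Let $d\ge3$ and $\frac{\beta+d}{\beta+1}\le s\le\beta+d$. Let $(v,f)\in\M$ be an interior pair whose flow is $C^\infty$-conjugate to a linear flow satisfying \eqref{eq:dio}. Then, for every $x_0$,
\begin{equation}
\R_T\asymp T^{-\frac{2s\beta}{(d-1)(\beta+d)}} .
\end{equation}
\end{theorem}

\begin{proof}
We use the conjugacy as a system of coordinates, which changes norms and distances by bounded factors. Thus $v=\alpha$ and, after a translation, $x_0=0$. By unique ergodicity, $\mu$ is Lebesgue measure. Since $\R_T$ is bounded and nonincreasing, we may assume that $T$ is large.

Take $\rho\asymp T^{-1/(d-1)}$ from Lemma~\ref{lem:lattice} in \ref{app:lattice}, and define $r$ by $r^{\beta+d}=\rho^s$. The assumptions on $s$ say that
\begin{equation}\label{eq:scales}
r^{\beta+1}\le\rho\le r .
\end{equation}
We have to show that $\R_T\asymp r^{2\beta}$.

\emph{Upper bound.} Let $u=f'/f$ with $(v',f')\in\M_T$. Let $Pu$ be the part of its Fourier series with $0<|k|\le1/r$. By \eqref{eq:dio}, the equation $\alpha\cdot\nabla\psi=Pu$ has a solution with $\|\nabla\psi\|_2\lesssim r^{-d}\|Pu\|_2$. The second bound in \eqref{eq:defect} and $h_T\lesssim\rho$ give
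\[
\|Pu\|_2^2=\int u\;\alpha\cdot\nabla\psi\dd\mu\lesssim\rho^sr^{-d}\|Pu\|_2=r^\beta\|Pu\|_2 .
\]
Since $\|u\|_{C^\beta}\lesssim1$, Jackson's approximation theorem gives $\|u-1-Pu\|_2\lesssim r^\beta$. Hence $\R_T\lesssim r^{2\beta}$ by \eqref{eq:L2} and \eqref{eq:diam}.

\emph{Lower bound.} We first change the density by a nearly resonant wave. We then move the trajectory back to its place by a volume-preserving map.

By Lemma~\ref{lem:lattice}, there is $k\in\mathbb Z^d$ with $|k|\asymp1/r$ and $|k\cdot\alpha|\lesssim r^{d-1}$. Let $e$ be the normalized projection of $k$ onto $\alpha^\perp$, so that $k\cdot e\asymp1/r$. Put
\[
A(x)=\eta\,r^{\beta+1}\sin(2\pi k\cdot x),\qquad\Psi_0(x)=x+A(x)e .
\]
For small $\eta$, this is a diffeomorphism with Jacobian determinant $1+e\cdot\nabla A$, and
\begin{equation}\label{eq:wave}
\|e\cdot\nabla A\|_{C^\beta}\lesssim\eta,\qquad\|e\cdot\nabla A\|_2\asymp\eta r^\beta .
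\end{equation}
The resonance gives $\alpha\cdot\nabla A=O_r(\eta r^{\beta+d})$. As $\rho\le r$, it follows that
\begin{equation}\label{eq:pull0}
\Psi_0^*\alpha=\alpha-\frac{\alpha\cdot\nabla A}{1+e\cdot\nabla A}\,e=\alpha+O_\rho(\eta\rho^s).
\end{equation}

Because $d\ge3$, the space $\alpha^\perp$ carries a smooth divergence-free field $W$ that is supported in $\{|y|<2\}$ and equals $e$ on $\{|y|\le1\}$. Indeed, in orthonormal coordinates with first axis $e$, take $W=(\partial_2H,-\partial_1H,0,\dots,0)$, where $H$ is $y_2$ times a fixed cutoff function. Let $G_\sigma$ be the flow of $W$.

Fix $\theta\in C_c^\infty((-2,2))$ with $\theta=1$ on $[0,1]$. By Lemma~\ref{lem:lattice}, the tube $\{t\alpha+y:|t|\le2T,\ y\in\alpha^\perp,\ |y|\le2\rho\}$ is embedded in $\mathbb T^d$. On it define
\[
\Psi_1(t\alpha+y)=t\alpha+\rho\,G_{\sigma(t)}(y/\rho),\qquad\sigma(t)=-\theta(t/T)A(t\alpha)/\rho .
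\]
Extended by the identity, $\Psi_1$ is a volume-preserving diffeomorphism of the torus. Since $G_\sigma$ preserves its own generator $W$,
\[
\Psi_1^*\alpha=\alpha-\rho\,\sigma'(t)\,W(y/\rho).
\]
We have $1/T\asymp\rho^{d-1}\le r^{d-1}$. Therefore $\rho\sigma'$ and each of its derivatives are bounded by a constant times $\eta r^{\beta+1}(1/T+|k\cdot\alpha|)\lesssim\eta\rho^s$. This shows that
\begin{equation}\label{eq:pull1}
\Psi_1^*\alpha=\alpha+O_\rho(\eta\rho^s).
\end{equation}

Now let $\Psi=\Psi_1\circ\Psi_0$. By \eqref{eq:scales}, $|A|\le\eta\rho$. For $0\le t\le T$, the map $G_{\sigma(t)}$ therefore moves $A(t\alpha)e/\rho$ to $0$ within the region where $W=e$. So $\Psi$ fixes the observed trajectory pointwise.

Again by \eqref{eq:scales}, $\Psi_0=\mathrm{id}+O_\rho(\eta\rho)$ and $(D\Psi_0)^{-1}=O_\rho(1)$. Combining \eqref{eq:pull0} and \eqref{eq:pull1}, we obtain
\[
v':=\Psi_0^*\Psi_1^*\alpha=\alpha+O_\rho(\eta\rho^s),\qquad\text{hence}\qquad\|v'-\alpha\|_{C^s}\lesssim\eta .
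\]
The field $v'$ preserves the density $\det D\Psi=1+e\cdot\nabla A$. By \eqref{eq:wave}, for small fixed $\eta$ this system belongs to $\M_T$, and its invariant measure has divergence $\asymp r^{2\beta}$ from $\mu$. Inequality \eqref{eq:diam} completes the proof.
\end{proof}

The competing flow is smooth and uniquely ergodic. The higher derivatives of its conjugacy grow with $T$, which is why there is no conflict with the fast averages of \cite{das}.

\subsection{Comparison of rates}

Table~\ref{tab:rates} lists the exponents for $s=\beta+1$, the case in which $f$ and $\dv v$ have the same regularity. Within the range of Theorem~\ref{thm:qp}, a rapidly mixing trajectory determines its invariant measure strictly more accurately than a quasi-periodic one, although both fill space at essentially the same speed.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Data & Reference & Exponent & $d=\beta=3$\\
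\midrule
Ergodic flow & \cite{drygala} & none & none\\
Young tower & \cite{kuehl} & $1/2$ & $1/2$\\
Independent samples (optimal) & \cite{puchkin} & $\frac{2\beta}{2\beta+d}$ & $2/3$\\[3pt]
Any flow with $h_T\lesssim T^{-1/(d-1)}$ & Corollary~\ref{cor:poly} & $\frac{2\beta}{d-1}\cdot\frac{\beta}{\beta+d-1}$ & $9/5$\\[3pt]
Quasi-periodic flow (optimal) & Theorem~\ref{thm:qp} & $\frac{2\beta}{d-1}\cdot\frac{\beta+1}{\beta+d}$ & $2$\\[3pt]
Rapidly mixing flow (optimal) & Theorem~\ref{thm:mix} & $\frac{2\beta}{d-1}$ & $3$\\
\bottomrule
\end{tabular}
\caption{Decay exponents of the Jensen--Shannon error in the observation time or sample size, each under the hypotheses of the cited result. Subpolynomial factors are ignored.}
\label{tab:rates}
\end{table}

For $s=\beta+d$ and $\kappa=1/(d-1)$, the exponents in \eqref{eq:poly} and in Theorem~\ref{thm:qp} both equal $2\beta/(d-1)$. For $d\ge3$, the general bound \eqref{eq:main} is therefore attained up to a constant.

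The upper bounds also hold in the discrete time of \cite{kuehl}. Let $\Omega$ be closed and embedded in a Euclidean space. Replace $v$ by a diffeomorphism $S$ with $\|S\|_{C^s}\le K$, and replace $v'\cdot\nabla\psi$ by $\psi\circ S'-\psi$. Liouville's equation becomes $(f\circ S)J_S=f$ with $J_S=|\det DS|$, so that $J_S\ge K^{-2}$.

If two such systems agree on an orbit segment with fill distance $h$, then \eqref{eq:sampling} bounds $S-S'$ and its first derivatives by $O(h^{s-1})$. Thus $u=f'/f$ satisfies
\[
\frac{u\circ S}{u}=\frac{(f'\circ S)J_S}{(f'\circ S')J_{S'}}=1+O(h^{s-1}).
\]
This replaces the first bound in \eqref{eq:defect}, which is the only one used for Theorem~\ref{thm:main}(a), Corollary~\ref{cor:super} and Theorem~\ref{thm:mix}(a). Their proofs apply with integer times. In the last one, we take $\chi=b_{y,r}$ and obtain $d$ in place of $d-1$.

Mixing Young towers with exponential tails have exponentially decaying correlations \cite{young} and thus satisfy the discrete form of \eqref{eq:mean}. For fully observed $C^\infty$ systems of this kind with a positive $C^\infty$ density, the rate $n^{-1/2}$ therefore improves to $O(n^{-q})$ for every $q$.

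\section{Conclusion and outlook}\label{sec:conclusion}

We have extended the convergence theorem for adversarial learning of ergodic flows to a finite-time theory with optimal guarantees. For differentiable systems, polynomial learning rates are equivalent to polynomial filling of the state space. The exact exponent also depends on the dynamics, and we have determined it for rapidly mixing flows and for badly approximable quasi-periodic flows.

We do not know whether \eqref{eq:poly} is sharp for all parameter values, and the exact rate for mixing flows with $s<\beta+1$ remains open. As in \cite{drygala}, the results concern the solution of an idealized game and not the convergence of a training algorithm. For applications to turbulence, the next steps are to treat projected observations and the singular invariant measures of dissipative flows.

\appendix
\section{Proof of the sampling inequality}\label{app:sampling}

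Inequality \eqref{eq:sampling} is immediate when $h$ is bounded below, so let $h$ be small. Given $x\in\Omega$, choose a coordinate cube $Q\subset\Omega$ of side $Rh$ that contains $x$, where $R$ is a large constant. Every point of $Q$ is within $C_1h$ of $Z\cap Q$, with $C_1$ independent of $R$.

Let $P$ be the Taylor polynomial of $F$ at $x$ of degree $\lceil\gamma\rceil-1\ge1$. Then $|F-P|\le C(Rh)^\gamma\|F\|_{C^\gamma}$ on $Q$. Scaling and the equivalence of norms on polynomials give $\sup_Q|\nabla P|\le C_2(Rh)^{-1}\sup_Q|P|$. Consequently,
\[
\sup_Q|P|\le\sup_Z|F|+C(Rh)^\gamma\|F\|_{C^\gamma}+\frac{C_1C_2}R\sup_Q|P| .
\]
For $R\ge2C_1C_2$, the last term can be absorbed on the left. Since $F(x)=P(x)$ and $\nabla F(x)=\nabla P(x)$, the inequality follows. Vector fields are treated componentwise.

\section{Geometry of badly approximable linear flows}\label{app:lattice}

The following transference facts are classical; see \cite{cassels} and, for the filling time, \cite{berti}.

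\begin{lemma}\label{lem:lattice}
Assume \eqref{eq:dio}. For every $R\ge1$ there is $k\in\mathbb Z^d$ with $|k|\asymp R$ and $|k\cdot\alpha|\lesssim R^{1-d}$. Moreover, there is $c>0$ such that for $T\ge1$ and $\rho=cT^{-1/(d-1)}$, the map $(t,y)\mapsto t\alpha+y\in\mathbb T^d$ is injective on $\{|t|\le2T,\ y\in\alpha^\perp,\ |y|\le2\rho\}$, and $h_T\lesssim\rho$.
\end{lemma}

\begin{proof}
By Minkowski's second theorem, the volume of a symmetric convex body $B$ times the product of its successive minima is at most $2^d$. If the volume and the first minimum are bounded below, a bounded dilate of $B$ therefore contains $d$ linearly independent integer vectors.

The body $B_R=\{k\in\mathbb R^d:|k|\le R,\ |k\cdot\alpha|\le R^{1-d}\}$ has volume $\asymp1$. By \eqref{eq:dio}, its first minimum is at least $c_\alpha^{1/d}$. So $CB_R$ contains independent integer vectors $k_1,\dots,k_d$, with $C\ge1$ independent of $R$. Condition \eqref{eq:dio} forces $|k_i|\gtrsim R$, which proves the first claim.

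Suppose that $p=t\alpha+y\in\mathbb Z^d$ with $|t|\le4T$, $y\in\alpha^\perp$ and $|y|\le4\rho$. Take $R^{d-1}=12CT$. Then $|k_i\cdot p|\le1/3+4CR\rho<1$ if $c$ is small. All the integers $k_i\cdot p$ vanish, so $p=0$. This proves injectivity.

It also shows that the body $B'=\{t\alpha+y:|t|\le T,\ y\in\alpha^\perp,\ |y|\le\rho\}$, which has volume $\asymp1$, has first minimum at least one. A bounded dilate $C'B'$ thus contains $d$ independent integer vectors, and the integer translates of $dC'B'$ cover $\mathbb R^d$. Hence a trajectory of duration $2dC'T$ has fill distance at most $dC'\rho$. Rescaling $T$ gives the last claim.
\end{proof}

\end{document}
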